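\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uu}{\mathbf{u}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\title{Deterministic Decomposition of Symmetric Tensors\\ in Linear Time and Logarithmic Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T=\sum_{l=1}^r u_l^{\otimes 3}$, where $u_1,\ldots,u_r\in\C^n$ are linearly independent. We want to recover the $u_l$ within distance $\varepsilon$, given $T$ and a bound $B$ on its condition number. For $r=n$, Koiran and Saha gave a randomized algorithm that runs in linear time and uses $O(\log^4(nB/\varepsilon)\log n)$ bits of precision. We give an algorithm for all $r\le n$ with the following features:
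\begin{itemize}
\item It is deterministic.
\item It uses $\log_2(1/\varepsilon)+O(\log(nB))$ bits of precision.
\item It performs $O(n^3)$ operations when $B$ is polynomial in $n$, even if $\varepsilon$ is exponentially small.
\end{itemize}
We also show that the operation count and the precision are optimal up to constant factors, even among randomized algorithms. The main tool is a procedure that forms a linear combination of matrices with a hidden common diagonal structure without losing any direction to cancellation.

\medskip\noindent
\textbf{Keywords:} tensor decomposition; derandomization; finite precision arithmetic; simultaneous diagonalisation.
\end{abstract}

\section{Introduction}

A tensor with linearly independent components can be decomposed by simultaneous diagonalisation \cite{Har70,LRA93}: one draws two random linear combinations of its slices and solves the resulting generalized eigenproblem. Many learning algorithms are built on this method, see for instance \cite{BCMV14}. Koiran and Saha \cite{KS22} proved that a version of it runs in time linear in the input size on a floating point machine with polylogarithmic precision.

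Randomness plays three roles in their algorithm. It makes the first combination well conditioned, it separates the eigenvalues, and it drives the eigensolver. Linear time leaves little room for replacing it by a search, since computing a single dense combination of slices already takes $\Theta(n^3)$ operations. In this paper we remove all three uses of randomness, keep the running time linear, and reduce the precision to the optimal order.

\subsection{Symmetric tensor decomposition}

We call a symmetric tensor $T\in(\C^n)^{\otimes3}$ \emph{$r$-diagonalisable} if
\[
T=\sum_{l=1}^r u_l\otimes u_l\otimes u_l
\]
for some linearly independent $u_1,\ldots,u_r\in\C^n$, with $r\ge1$. These vectors are determined by $T$ up to their order and to multiplication by cube roots of unity \cite{Har70}. The decomposition is \emph{complete} when $r=n$.

Let $U$ be the $r\times n$ matrix with rows $u_l^T$, and let $T_k=(T_{ijk})_{i,j}$ be the $k$-th slice of $T$. For $x\in\C^n$ we have
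\begin{equation}\label{eq:slices}
T^{(x)}:=\sum_{k=1}^n x_kT_k=U^T\diag(Ux)\,U .
\end{equation}

\subsection{Approximate tensor decomposition}

As in \cite{KS22}, we measure forward error. An \emph{$\varepsilon$-approximate decomposition} of $T$ is a list of linearly independent vectors $u'_1,\ldots,u'_r$ such that, after reordering, $\|u'_l-\omega_lu_l\|\le\varepsilon$ for all $l$ and some cube roots of unity $\omega_l$.

\subsection{Model of computation}

We use the floating point model of \cite{BGKS23,KS22}. Each input entry, and the result of each arithmetic operation or cube root, is multiplied by a factor $1+\Delta$, where an adversary chooses $\Delta$ with $|\Delta|\le\uu$. The number of bits of precision is $\log_2(1/\uu)$. The machine can take real parts and conjugates and can compare stored real numbers. Indices and integer coefficients have $O(\log(nB))$ bits and are handled exactly. Operations on them are included in our counts.

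\subsection{Results and techniques}

\begin{definition}[\cite{KS22,KS24}]
The condition number of an $r$-diagonalisable tensor is $\kappa(T)=\|U\|_F^2+\|U^\dagger\|_F^2$, where $U^\dagger$ is the Moore--Penrose inverse.
\end{definition}

We write $T_{MM}(n)=O(n^{2.376})$ for the cost of a numerically stable product of two $n\times n$ matrices (see Section~\ref{sec:stable}).

\begin{theorem}[Main Theorem]\label{th:main}
There is a deterministic algorithm with the following guarantee. Its input is an $r$-diagonalisable tensor $T\in(\C^n)^{\otimes 3}$, a number $\varepsilon\in(0,1)$ and a bound $B\ge\kappa(T)$; the value of $r$ is not required. It returns an $\varepsilon$-approximate decomposition of $T$ after
\[
O\Big(n^3+n^{2.98}\log^3(nB)+T_{MM}(n)\log\log\frac4\varepsilon\Big)
\]
operations on a floating point machine with
\[
\log_2\frac1\varepsilon+O(\log(nB))
\]
bits of precision.
\end{theorem}

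The main theorem of \cite{KS22} treats $r=n$. It uses $O(n^3+T_{MM}(n)\log^2(nB/\varepsilon))$ operations and $O(\log^4(nB/\varepsilon)\log n)$ bits, and its failure probability is $O(n^{-1/2})$. Theorem~\ref{th:main} improves on it as follows.
\begin{itemize}
\item The algorithm uses no random bits and never fails.
\item The precision is logarithmic, and $\log_2(1/\varepsilon)$ has coefficient one.
\item The accuracy enters the operation count through $\log\log(1/\varepsilon)$ instead of $\log^2(1/\varepsilon)$.
\end{itemize}
Our operation count is within a constant factor of theirs, or smaller, whenever $B\le\exp(n^{1/150})$. For larger $B$ their count can be the smaller one. Our constants are large, and we have not tried to optimize them.

The term $n^3$ and the order of the precision cannot be improved. The first fact needs a proof, since $T$ is described by only $n^2$ parameters.

\begin{theorem}\label{th:lower}
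Let $n\ge3$, $B\ge8n$ and $\varepsilon\le1/4$. Suppose that an algorithm finds an $\varepsilon$-approximate decomposition of every $n$-diagonalisable $T\in(\C^n)^{\otimes3}$ with $\kappa(T)\le B$, with probability at least $2/3$. Then on some such input it reads at least $\frac13\binom n3$ entries in expectation. Moreover, its machine precision satisfies $\uu<18\varepsilon/\sqrt B$.
\end{theorem}

\subsubsection{Related work and discussion}

In \cite{KS24}, Koiran and Saha extended their linear time bound to $r<n$. That algorithm is also randomized, and it is analysed in exact arithmetic. Both papers call the eigensolver of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS23}, from which the fourth power in the precision is inherited.

Colbrook recently obtained a randomized Schur decomposition with logarithmic precision in $O(n^3\log^2(n/\delta))$ operations, for backward error $\delta$ \cite{Col26a}. He also obtained a deterministic eigensolver that uses $O(n^3\operatorname{polylog}(n/\delta))$ exact operations \cite{Col26b}. Substituting either one into \cite{KS22} would lose the $O(n^3)$ bound and would still leave the combinations of slices to be chosen at random.

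Deterministic methods are known for related algebraic problems. Koiran and Skomra \cite{KSk21} test $n$-diagonalisability in deterministic polynomial time. Ivanyos, Karpinski, Qiao and Santha \cite{IKQS15} find a matrix of maximum rank in a space spanned by unknown rank-one matrices. Neither work addresses rounding errors or linear time. To our knowledge, no deterministic linear time decomposition algorithm was known, even in exact arithmetic.

Beltr\'an, Breiding and Vannieuwenhoven \cite{BBV19} proved that algorithms based on a fixed pencil of slices are unstable, and \cite{KS22} suggests randomization as the main reason why its algorithm avoids this obstacle. Our combinations depend on the input. Theorem~\ref{th:main} shows that this adaptivity is enough for stability in the sense of \cite{KS22}.

Several of our tools are borrowed. Splitting a spectrum with the sign function goes back to Roberts \cite{Rob80} and is the basis of \cite{BGKS23}. Our error analysis of the sign iteration follows the contour and telescoping argument of \cite{Col26a}. The Hamiltonian matrix in Section~\ref{sec:cut} is a variant of the one that Byers \cite{Bye88} used to compute the distance to instability. Our column selection is greedy pivoting, and its use on blocks resembles tournament pivoting \cite{DGGX15}. Lemma~\ref{lem:grid} combines the fourth moment method \cite{Ber97} with expander walks \cite{Gil98}. The last step is a Newton iteration of a familiar kind, see \cite{KMY21}.

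\subsubsection{The algorithm}

Put $m=\max\{16,\lceil n^{2/5}\rceil\}$. The algorithm has three stages.
\begin{enumerate}
\item[(i)] Find an integer vector $a$ such that no coordinate of $Ua$ is small. Put $M=T^{(a)}$.
\item[(ii)] Find the common eigenvectors of the matrices $M^\dagger T^{(x)}$ by repeatedly splitting a spectral projector in two.
\item[(iii)] Refine these eigenvectors by Newton's method, and read off the $u_l$.
\end{enumerate}
Stages (i) and (ii) consist of $O(n/m)$ rounds. A round forms one combination of at most $m$ slices and does $n^{2.38}\operatorname{polylog}(nB)$ further work. The combinations therefore cost $O(n^3)$ in total, and the remaining work is subcubic.

\subsubsection{Proof overview and organization of the paper}

\textbf{Avoiding cancellation.} Section~\ref{sec:merge} constructs an integer combination of given matrices that dominates each of them on every vector. Merging the matrices two at a time could lose a polynomial factor at each of logarithmically many levels. An explicit anti-concentrated set of coefficients lets us use a bounded number of levels.

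\textbf{Splitting a spectrum.} Section~\ref{sec:cut} finds a line that stays away from all eigenvalues of a matrix. The search uses approximate eigenvalue counts that can be computed even when the trial line passes through an eigenvalue.

\textbf{Making progress in each round.} A round has no time to try many combinations of $m$ full slices. In Section~\ref{sec:exact} we choose the combination by looking only at $m$ columns of each of these slices. This is enough to increase a determinant by a large factor in stage (i), and to put $\Omega(m)$ components on each side of the split in stage (ii).

\textbf{Finite precision.} The rounds communicate only through exact integer data, a sum of matrices, and products of commuting projectors. Errors therefore add up instead of multiplying. Section~\ref{sec:finite} proves this and completes the proof of Theorem~\ref{th:main}. Section~\ref{sec:lower} proves Theorem~\ref{th:lower}.

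\section{Preliminaries: fast and stable linear algebra}\label{sec:prelim}

\subsection{Notation}

The norm $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the semidefinite order, and $\iota=\sqrt{-1}$. For a set $J$ of indices, $Y_J$ consists of the columns of $Y$ indexed by $J$. In particular, $I_J$ has columns $e_j$ for $j\in J$. A principal submatrix is written $\Gamma[J]$.

Let $C_0$ be the absolute constant of Lemma~\ref{lem:grid}. Let $K$ be the least power of two with $K\ge 2^{C_0}\cdot100\,n^3B$, and put $L=\log_2K$. Since $B\ge2$, we have $L=O(\log(nB))$. A quantity is \emph{moderate} if it is at most $K^{O(1)}$. All such exponents are absolute constants that are built into the algorithm.

The letter $\Lambda$ denotes a moderate power of two with $\Lambda\ge K$. A matrix is \emph{$\Lambda$-conditioned} if its columns are independent and its singular values lie in $[1/\Lambda,\Lambda]$. The singular values of $U$ lie in $[B^{-1/2},B^{1/2}]$, so $U^T$ is $K$-conditioned and $B^{-1/2}\le\|u_l\|\le B^{1/2}$.

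\subsection{Multiplication, inversion and the sign function}\label{sec:stable}

By \cite{CW90,DDHK07}, two $s\times s$ matrices $X,Y$ can be multiplied in $T_{MM}(s)=O(s^{2.376})$ operations with error at most $s^{O(1)}\uu\|X\|\|Y\|$. We compute rectangular products by square blocks.

\begin{definition}
A function of matrices of moderate norm is computed \emph{stably} if for each constant $c$ there is a constant $c'$ with the following property: given the arguments within $K^{-c'}$, and with $\uu\le K^{-c'}$, we obtain the value within $K^{-c}$. The constant factor in the cost may depend on $c$.
\end{definition}

Products, Kronecker products, traces, and sums of $n^{O(1)}$ terms with moderate coefficients are stable. So is any composition of stable computations of bounded depth.

If $X$ has no eigenvalue on the imaginary axis, then $\sgn X$ acts as $+1$ and $-1$ on its invariant subspaces for the right and left half-planes. It satisfies \cite[Chapter~5]{Hig08}
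\begin{equation}\label{eq:sign}
\sgn X=\frac1\pi\lim_{N\to\infty}\int_{-N}^N(X-\iota tI)^{-1}\,dt .
\end{equation}
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:stable}
Let $X$ have moderate norm and at most $s\le 2n^2$ rows and columns. The following can be computed stably and deterministically:
\begin{enumerate}
\item $X^{-1}$, if its norm is moderate, in $O(T_{MM}(s)L)$ operations;
\item $\sgn X$, if $\sup_{t\in\R}\|(X-\iota tI)^{-1}\|$ is moderate, in $O(T_{MM}(s)L^2)$ operations;
\item $X^\dagger$, if its norm is moderate, in $O(T_{MM}(s)L^2)$ operations.
\end{enumerate}
\end{lemma}

\subsection{Numerical tests}\label{sec:tests}

The algorithm branches on numerical data in only three ways, and each tolerates an error. The first is to find the rank of a projector by estimating its trace within $1/4$ and rounding.

The second is $\mathrm{COUNT}(H,G,\tau)$, for matrices $H\succeq0$ and $G\succ0$ of size at most $n^2$ and a number $\tau>0$. Let $\mu_j$ be the eigenvalues of $G^{-1}H$. The test estimates
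\[
\Tr\big(\tau G(H+\tau G)^{-1}\big)=\sum_j\frac{\tau}{\mu_j+\tau}
\]
within $1/4$ and rounds to the nearest integer. A term is at least $1-1/K$ if $\mu_j\le\tau/K$, and at most $1/K$ if $\mu_j\ge K\tau$. As $n^2/K\le1/100$, we get
\begin{equation}\label{eq:count}
\#\{j:\mu_j\le\tau/K\}\le\mathrm{COUNT}(H,G,\tau)\le\#\{j:\mu_j<K\tau\}.
\end{equation}

The third is $\mathrm{SELECT}(\Gamma,\eta)$. Here $\Gamma=Y^*Y$, the matrix $Y$ has at most $n$ columns $y_i$, $0<\eta\le1/4$, and $\|Y\|\le1/\eta$. Start from $J=\emptyset$. For every $i\notin J$, estimate within $1$ the Schur complement
\[
\pi_i=\frac{\det(I+\eta^{-2}\Gamma[J\cup\{i\}])}{\det(I+\eta^{-2}\Gamma[J])}=1+y_i^*(\eta^2I+Y_JY_J^*)^{-1}y_i ,
\]
using a freshly computed inverse of $I+\eta^{-2}\Gamma[J]$. Add to $J$ one index whose estimate is at least $1/\eta+1$. Repeat until there is no such index or $|J|=m$. This takes $O(nm^3L)$ operations.

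\begin{lemma}\label{lem:select}
The set $J$ returned by $\mathrm{SELECT}$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $|J|=m$, and $Y_J$ has at least $m/8$ singular values that are at least $\eta$;
\item[(b)] $|J|<m$, and $y_iy_i^*\preceq2\eta I+2\eta^{-1}Y_JY_J^*$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $|J|=m$ and that exactly $t$ singular values of $Y_J$ are at least $\eta$. Then
\[
\eta^{-m}\le\det(I+\eta^{-2}\Gamma[J])\le2^m\eta^{-4t}\le\eta^{-m/2-4t},
\]
so $t\ge m/8$. If $|J|<m$, then $\pi_i-1\le2/\eta$ for $i\notin J$, which is the inequality in (b). For $i\in J$ that inequality is immediate.
\end{proof}

Sections~\ref{sec:merge}--\ref{sec:exact} treat all matrices as exact. Their results hold for every outcome of the tests that these tolerances allow.

\section{Linear combinations without cancellation}\label{sec:merge}

This section is devoted to the following theorem. The procedure does not know the factors $C$, $\Theta$ and $\Phi$.

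\begin{theorem}\label{th:merge}
Let $A(c)=C\diag(\Theta c)\,\Phi$ for $c\in\C^k$. Assume that $k=O(n)$, that $C$ is $\Lambda$-conditioned, and that $C$ and $\Phi$ each have at most $n^2$ columns. Given $\Lambda$ and $\nu>0$, a deterministic procedure $\mathrm{MERGE}$ finds $c\in\Z^k$ with $\|c\|\le\Lambda^{O(1)}$ such that
\begin{equation}\label{eq:merge}
\max_i\|A(e_i)v\|\le\|A(c)v\|+\nu\|v\|\qquad\text{for all }v.
\end{equation}
The exponent does not depend on $\nu$, $\Theta$ or $\Phi$. The procedure calls $\mathrm{COUNT}$ $O(kn^{0.001})$ times. It accesses $A$ only through the Gram matrices $A(c')^*A(c')$ at $O(kn^{0.001})$ integer points $c'$ of norm $\Lambda^{O(1)}$, whose supports have total size $O(kn^{0.001})$.
\end{theorem}

We first construct a small set of coefficient vectors that replaces a random grid.

\begin{lemma}\label{lem:grid}
There is an absolute constant $C_0\ge1$ with the following property. For each power of two $q\ge2$, one can list in time $O(q^{C_0})$ a multiset $\mathcal C\subset\Z^{q+1}$ of at most $q^{C_0}$ vectors, each of norm at most $q^{C_0}$, such that for all $y\in\C^{q+1}$ and $z\in\C$,
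\[
\Pr_{c\in\mathcal C}\big[\,|z+y^Tc|<\|y\|/4\,\big]\le1/q .
\]
\end{lemma}
\begin{proof}
We may assume $\|y\|=1$. Evaluate the polynomials of degree at most $3$ over $\mathbb F_{2q}$ at $q+1$ points, and keep one bit of each value. This gives a $4$-wise independent space of $(2q)^4$ vectors $\sigma\in\{\pm1\}^{q+1}$. We have $\mathbb E|y^T\sigma|^2=1$ and $\mathbb E|y^T\sigma|^4\le3$. Call $\sigma$ \emph{good} if $1/2\le|y^T\sigma|\le3$. By the Paley--Zygmund and Markov inequalities, the good vectors have density at least $3/16-1/27>1/8$.

Identify the sample space with the vertices of the Margulis--Gabber--Galil graph on $(\Z/4q^2\Z)^2$. This explicit graph is $8$-regular, and its spectral gap is at least an absolute constant \cite[Section~8]{HLW06}. Let $\sigma_0,\ldots,\sigma_{t-1}$ be a random walk with a uniform start. By the Chernoff bound for expander walks \cite{Gil98}, the probability that fewer than $t/16$ of its vertices are good is at most $2e^{-c_0t}$, for an absolute $c_0>0$. Choose $t=O(\log q)$ so that $2e^{-c_0t}+2^{-t/16}\le1/q$. Let $\mathcal C$ consist of the vectors
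\[
c=\sum_{j=0}^{t-1}\epsilon_j16^j\sigma_j
\]
over all walks and all signs $\epsilon_j=\pm1$. The size of $\mathcal C$, the norms of its vectors and the time to list it are $q^{O(1)}$.

Fix a walk with at least $t/16$ good positions, and fix the signs at the other positions. Take two choices of the remaining signs, and let $j$ be the last position where they differ. The two values of $y^Tc$ differ by at least
\[
2\Big(\tfrac12\,16^j-3\sum_{i<j}16^i\Big)\ge\tfrac35 .
\]
So at most one choice gives $|z+y^Tc|<1/4$, and this choice has probability at most $2^{-t/16}$.
\end{proof}

From now on, $q$ is the largest power of two with $q^{C_0}\le\max\{2^{C_0},n^{0.001}\}$. Then $q\ge2$ and $q^{C_0}\le K$, and there is an absolute integer constant $D$ such that $q^D>n^2$.

\begin{proof}[Proof of Theorem~\ref{th:merge}]
\textbf{The case $k\le q$.} Pad with zero matrices so that $k=q$. Put $\nu'=\nu\Lambda^{-11D}$, add a coordinate $c_0$, and define
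\[
\hat A(c_0,\ldots,c_q)=\begin{pmatrix}A(c_1,\ldots,c_q)\\ c_0\nu'I\end{pmatrix},\qquad
H(c)=\hat A(c)^*\hat A(c),\qquad G=\sum_{i=0}^qH(e_i)\succeq\nu'^2I .
\]
The procedure starts from $c=0$ and repeats the following step $D$ times:
\begin{quote}
Replace $c$ by a vector $\hat c\in\Lambda^{11}c+\mathcal C$ that minimizes $\mathrm{COUNT}(H(\hat c),G,\Lambda^{-9})$.
\end{quote}
Let $d(c)$ be the number of eigenvalues of $G^{-1}H(c)$ below $\Lambda^{-10}$. We claim that each step gives $d(\hat c)\le d(c)/q$.

Write $\hat A(c)=\hat C\diag(\hat\Theta c)\hat\Phi$ with $\hat C=C\oplus I$. This matrix is $\Lambda$-conditioned and has at most $2n^2$ columns. Let $\theta_l^T$ be the rows of $\hat\Theta$. Define $|v|=(v^*Gv)^{1/2}$ and the linear forms $\psi_l(v)=\|\theta_l\|(\hat\Phi v)_l$. Then
\begin{equation}\label{eq:psi}
\Lambda^{-1}|v|\le\Big(\sum_l|\psi_l(v)|^2\Big)^{1/2}\le\Lambda|v| .
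\end{equation}
Let $\mathcal E$ be the span of the $d=d(c)$ eigenvectors with eigenvalue below $\Lambda^{-10}$, and let $\mathcal F$ be the span of the others. These spaces are orthogonal for both $G$ and $H(c)$. So if $v=v_1+v_2$ with $v_1\in\mathcal F$ and $v_2\in\mathcal E$, then $\|\hat A(c)v\|\ge\Lambda^{-5}|v_1|$.

Choose a set $\mathcal S$ of $d$ indices that maximizes the modulus of the determinant of $(\psi_l)_{l\in\mathcal S}$ on $\mathcal E$. By Cramer's rule, every $\psi_l$ agrees on $\mathcal E$ with a combination of these forms whose coefficients have modulus at most $1$. If $d>0$, then \eqref{eq:psi} and $\sqrt{2n^2}\,d\le\Lambda$ give
\begin{equation}\label{eq:maxvol}
|v_2|\le\Lambda^2\max_{l\in\mathcal S}|\psi_l(v_2)|\qquad(v_2\in\mathcal E).
\end{equation}
By Lemma~\ref{lem:grid} and averaging, there is a candidate $\hat c=\Lambda^{11}c+c'$ for which the set
\[
\mathcal S_0=\{l\in\mathcal S:|\theta_l^T\hat c|<\|\theta_l\|/4\}
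\]
has at most $d/q$ elements. Consider any $v$ with $|v|=1$ and $\psi_l(v_2)=0$ for all $l\in\mathcal S_0$.
\begin{itemize}
\item Suppose $|v_1|\ge\Lambda^{-4}$. Cauchy--Schwarz gives $\|\hat A(c')v\|\le\|c'\|\le\Lambda$. Hence $\|\hat A(\hat c)v\|\ge\Lambda^{11-5-4}-\Lambda\ge1$.
\item Suppose $|v_1|<\Lambda^{-4}$, so that $|v_2|\ge1/2$. By \eqref{eq:maxvol}, some $l\in\mathcal S\setminus\mathcal S_0$ has $|\psi_l(v_2)|\ge\Lambda^{-2}/2$. By \eqref{eq:psi}, $|\psi_l(v_1)|\le\Lambda^{-3}$. Hence $\|\hat A(\hat c)v\|\ge|\psi_l(v)|/(4\Lambda)\ge\Lambda^{-4}$.
\end{itemize}
Thus $H(\hat c)\succeq\Lambda^{-8}G$ on a subspace of codimension at most $d/q$. By the upper bound in \eqref{eq:count}, the count of this candidate is at most $d/q$. The lower bound in \eqref{eq:count}, applied to the minimizer, now proves the claim.

Since $q^D>n^2$, the final vector has $d(c)=0$. Therefore
\[
\|\hat A(\Lambda^5c)v\|\ge|v|\ge\max_{1\le i\le q}\|A(e_i)v\|\qquad\text{for all }v.
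\]
Also $\|\Lambda^5c\|\le\Lambda^{11D}$, so the lower block of $\hat A(\Lambda^5c)v$ has norm at most $\nu\|v\|$. We return $\Lambda^5c$ with its coordinate $c_0$ deleted.

\textbf{The general case.} Divide the matrices $A(e_i)$ into groups of at most $q$, and replace each group by the combination just constructed. The new family has the same form, with the same $C$ and $\Phi$. After $h=\lceil\log_qk\rceil=O(1)$ levels, one matrix is left. Using the tolerance $\nu/h$ at each level gives \eqref{eq:merge}, with coefficients at most $\Lambda^{11Dh}$. Each group uses $O(q^{C_0})$ points, and the groups of one level involve disjoint sets of coordinates. This gives the stated counts.
\end{proof}

\section{Spectral splitting for diagonalisable matrices}\label{sec:cut}

In this section $V$ is a $\Lambda$-conditioned matrix with $s\le n$ rows, and $A=V\diag(h)V^\dagger$ with $\|h\|$ moderate. For a set $Z$ of column indices, let $P^Z=V\diag(\mathbf 1_Z)V^\dagger$.

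Complete $V$ to a square matrix $\hat V$ by appending an orthonormal basis of the orthogonal complement of its range. Then $\hat V$ is $\Lambda$-conditioned and diagonalises both $A$ and $P^Z$. A \emph{$V$-projector} is a matrix $\hat V\Delta\hat V^{-1}$ with $\Delta$ diagonal and entries in $\{0,1\}$. Any product of $V$-projectors is a $V$-projector, and so has norm at most $\Lambda^2$.

\begin{theorem}\label{th:cut}
Let $Z\ne\emptyset$, and let $\gamma\le 1$ be a power of two with $1/\gamma$ moderate. A deterministic procedure $\mathrm{CUT}(A,P^Z,\gamma)$ returns $P^{Z'}$ and $P^{Z\setminus Z'}$ for a set $Z'\subset Z$ such that
\begin{itemize}
\item $|Z'|\le|Z|/2$, and
\item some closed square of side $\gamma$ contains $h_l$ for all but at most $4|Z'|$ indices $l\in Z$.
\end{itemize}
The outputs are $P^ZR$ and $P^Z(I-R)$, where $R=\frac12(I\pm\sgn(\zeta A-xI))$ for some $\zeta\in\{1,\iota\}$ and some dyadic number $x$ with $O(L)$ bits. The procedure uses $O(n^{0.001}L)$ tests and signs of matrices of size at most $2s$. Each sign satisfies the hypothesis of Lemma~\ref{lem:stable}.
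\end{theorem}

No gap between the eigenvalues is assumed. The main step is to find a vertical line that avoids them.

\begin{lemma}\label{lem:free}
Given an open real interval of half-length $\ell$, we can find a point $x$ in it such that $|\re\lambda-x|\ge\ell(q\Lambda^{11})^{-D}$ for every eigenvalue $\lambda$ of $A$. This uses $qD$ signs and $qD$ calls to $\mathrm{COUNT}$.
\end{lemma}
\begin{proof}
For $x\in\R$ and $\delta>0$, put $A_t=A-(x+\iota t)I$ and
\[
\mathcal H=\begin{pmatrix}A_0&\delta I\\ \delta I&-A_0^*\end{pmatrix},\qquad\text{so that}\qquad
\mathcal H-\iota tI=\begin{pmatrix}A_t&\delta I\\ \delta I&-A_t^*\end{pmatrix}.
\]
Exchanging the block rows of the last matrix gives $\delta I$ plus a skew-Hermitian matrix. Hence $\|(\mathcal H-\iota tI)^{-1}\|\le1/\delta$ for all real $t$, wherever the eigenvalues of $A$ lie. By block elimination and \eqref{eq:sign}, the upper right block of $\sgn\mathcal H$ is
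\[
G=\frac1\pi\int_{\R}\delta\,(\delta^2I+A_t^*A_t)^{-1}\,dt .
\]
Write $A_t=\hat VD_t\hat V^{-1}$ with $D_t$ diagonal. For all $w$, the quantity $\delta^2\|\hat Vw\|^2+\|\hat VD_tw\|^2$ is within a factor $\Lambda^2$ of $w^*(\delta^2I+D_t^*D_t)w$. Invert these semidefinite inequalities and integrate over $t$. We find that $G$ is within a factor $\Lambda^2$, in the semidefinite order, of
\[
\hat V\diag\Big(\delta\big/\sqrt{\delta^2+d_l^2}\Big)\hat V^*,\qquad d_l=|\re\lambda_l-x|,
\]
where $\lambda_1,\ldots,\lambda_s$ are the eigenvalues of $A$. By the Courant--Fischer theorem, the eigenvalues $\mu_l$ of $G$ can be ordered so that $\mu_l$ is within a factor $\Lambda^4$ of $\delta/\sqrt{\delta^2+d_l^2}$. So $d_l\le\delta$ implies $\mu_l\ge\Lambda^{-5}$, and $d_l\ge\Lambda^{11}\delta$ implies $\mu_l\le\Lambda^{-7}$. By \eqref{eq:count}, the integer $\chi(x)=s-\mathrm{COUNT}(G,I,\Lambda^{-6})$ satisfies
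\begin{equation}\label{eq:chi}
\#\{l:d_l\le\delta\}\le\chi(x)\le\#\{l:d_l<\Lambda^{11}\delta\}.
\end{equation}

Suppose that the given interval contains $N$ of the real parts. Cut it into $q$ equal open intervals, and compute $\chi$ at their centres with $\delta=\ell/(q\Lambda^{11})$. By \eqref{eq:chi}, these counts sum to at most $N$. Take a centre $x$ with the least count. By \eqref{eq:chi} again, $(x-\delta,x+\delta)$ contains at most $N/q$ real parts. Repeat on this interval. After $D$ repetitions the interval contains no real part, and we return its centre.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cut}]
For an integer $j$, let $x_j$ be the point that Lemma~\ref{lem:free} finds in $(j\gamma/2,(j+1)\gamma/2)$. We compute it only when it is needed, and at most once. Both $1/\delta$ in that lemma and the resolvent of $A-x_jI$ on the imaginary axis are moderate. The number $N_j$ of indices $l\in Z$ with $\re h_l<x_j$ is the trace of $\frac12P^Z(I-\sgn(A-x_jI))$.

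Outside a moderate range of $j$, we have $N_j=0$ on the left and $N_j=|Z|$ on the right. A binary search with $O(L)$ steps therefore finds $j$ with $N_j\le|Z|/2<N_{j+1}$. The sets
\[
\{l\in Z:\re h_l<x_j\}\qquad\text{and}\qquad\{l\in Z:\re h_l>x_{j+1}\}
\]
both have size at most $|Z|/2$, and $x_{j+1}-x_j\le\gamma$. The same search for $\iota A$ gives two more sets. The $h_l$ whose indices lie in none of the four sets belong to a square of side $\gamma$. Take for $Z'$ the largest of the four sets.
\end{proof}

\section{Tensor decomposition in exact arithmetic}\label{sec:exact}

\subsection{A well-conditioned combination of slices}

We first build a short list $\mathcal B$ of sparse vectors such that, for every $l$, some $b\in\mathcal B$ has $(Ub)_l$ not small. Then we merge the list. Put $\beta_p=K^{-4^p}$ and $\delta=\beta_3^{16}$. Along with $\mathcal B$ we maintain the matrix
\[
S=I+\delta^{-2}\sum_{b\in\mathcal B}T^{(b)}(T^{(b)})^* .
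\]

\begin{algo}[Choice of $a$]\label{alg:a}
Start with $\mathcal B$ empty and $\mathcal I=[n]$.
\begin{enumerate}
\item For $p=0,1,2,3$, make the following pass with $\eta=\beta_p^5$. Partition $\mathcal I$ into as few blocks as possible of size at most $\lceil\sqrt n\rceil$. For each block $H$:
\begin{enumerate}
\item Compute $J=\mathrm{SELECT}(\Gamma,\eta)\subset H$, where $\Gamma=\sum_{j\in H}(T_jI_H)^*S^{-1}T_jI_H$.
\item If $|J|=m$, apply $\mathrm{MERGE}$ with $\nu=\eta^3$ to $c\mapsto S^{-1/2}T^{(I_Jc)}I_J$. Append $b=I_Jc$ to $\mathcal B$, update $S$, and go back to (a) with the same block.
\item If $|J|<m$, delete $H\setminus J$ from $\mathcal I$ and go to the next block.
\end{enumerate}
\item Append the vectors $e_i$ with $i\in\mathcal I$ to the list, and call the result $b_1,\ldots,b_k$.
\item Apply $\mathrm{MERGE}$ with $\nu=\delta/(kK)$ to $c\mapsto\sum_jc_jT^{(b_j)}$. Return $a=\sum_jc_jb_j$.
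\end{enumerate}
\end{algo}

Both uses of $\mathrm{MERGE}$ have conditioning parameter $K$. Since it needs only Gram matrices, $S^{-1/2}$ is never computed.

\begin{theorem}\label{th:a}
Algorithm~\ref{alg:a} appends $O(n/m)$ vectors in step 1(b), and $k=O(n^{3/5})$. Its output $a$ is an integer vector such that $\|a\|$ and all the numbers $1/|(Ua)_l|$ are moderate.
\end{theorem}

The progress made on component $l$ is measured by
\[
\rho_l=1+\delta^{-2}\sum_{b\in\mathcal B}|(Ub)_l|^2 .
\]
The algorithm does not know these numbers. The next lemma shows that multiplying by $S^{-1/2}$ nevertheless gives component $l$ the weight $\rho_l^{-1/2}$.

\begin{lemma}\label{lem:weights}
There is an $n\times r$ matrix $C$ with singular values in $[B^{-1/2},B^{1/2}]$ such that, for all $x$,
\[
S^{-1/2}T^{(x)}=C\diag(Ux)\diag(\rho)^{-1/2}U .
\]
\end{lemma}
\begin{proof}
Put $N=U^T$ and $C=S^{-1/2}N\diag(\rho)^{1/2}$. The identity follows from \eqref{eq:slices}. We have $S=I+N\Sigma N^*$ with
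\[
\Sigma=\delta^{-2}\sum_{b\in\mathcal B}\diag(Ub)\,UU^*\diag(Ub)^*,
\]
and hence $N^*S^{-1}N=((N^*N)^{-1}+\Sigma)^{-1}$. The eigenvalues of $(N^*N)^{-1}$ and of $UU^*$ lie in $[1/B,B]$. So $(N^*N)^{-1}+\Sigma$ lies between $B^{-1}\diag(\rho)$ and $B\diag(\rho)$. This gives $B^{-1}I\preceq C^*C\preceq BI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:a}]
By Lemma~\ref{lem:weights} and \eqref{eq:slices}, Theorem~\ref{th:merge} applies in steps 1(b) and 3. In step 1(a) we have $\Gamma=Y^*Y$, where $Y$ is obtained by stacking the matrices $S^{-1/2}T_jI_H$ for $j\in H$. For a vector $v$ supported on $H$, Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:Y}
\|Yv\|^2\le B\sum_{j,l}\frac{|U_{lj}|^2|(Uv)_l|^2}{\rho_l}\le B^2\max_l\frac{|(Uv)_l|^2}{\rho_l}.
\end{equation}
In particular $\|Y\|\le B^{3/2}\le1/\eta$, as $\mathrm{SELECT}$ requires.

\textbf{Length of the list.} Suppose $|J|=m$. By Lemma~\ref{lem:select}, there is a space $\mathcal E$ of vectors supported on $J$, of dimension at least $m/8$, on which $\|Yv\|\ge\eta\|v\|$. Let $v\in\mathcal E$ be a unit vector. By \eqref{eq:Y}, some $l$ has $|(Uv)_l|\rho_l^{-1/2}\ge\eta/B$. Since $\rho_l\ge1$, some $j\in J$ then has $|U_{lj}|\ge\eta/(B\sqrt n)$. By Lemma~\ref{lem:weights} and $\eta\le K^{-5}$,
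\[
\|S^{-1/2}T_jv\|\ge\frac{\eta^2}{B^{5/2}\sqrt n}\ge2\eta^3 .
\]
So \eqref{eq:merge} gives $\|S^{-1/2}T^{(b)}v\|\ge\eta^3\ge K\delta$. Thus $\delta^{-1}S^{-1/2}T^{(b)}$ has at least $m/8$ singular values that are at least $K$, and appending $b$ multiplies $\det S$ by at least $K^{m/4}$.

Each $b$ has moderate norm. After $j$ vectors have been appended, we therefore have
\[
K^{jm/4}\le\det S\le(1+jK^{O(1)})^n .
\]
This fails for $j=\lceil C'n/m\rceil$ if $C'$ is a large enough constant. Hence $O(n/m)$ vectors are appended. A pass reduces the size of $\mathcal I$ to at most $m(|\mathcal I|/\sqrt n+1)$. After four passes $|\mathcal I|=O(n^{3/5})$, and so $k=O(n^{3/5})$.

\textbf{No component is lost.} We claim that after $p$ passes, every $l$ satisfies
\[
\rho_l\ge2\qquad\text{or}\qquad |U_{li}|\ge\beta_p\ \text{ for some }i\in\mathcal I .
\]
This holds for $p=0$ because $\|u_l\|\ge B^{-1/2}$. Assume it for $p$, write $\beta=\beta_p$, and let $l$ have $\rho_l<2$ at the end of the next pass. Since $\rho_l$ never decreases, some block $H$ of that pass contains an index $i$ with $|U_{li}|\ge\beta$.

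Consider the last call to $\mathrm{SELECT}$ on this block. By Lemma~\ref{lem:weights},
\[
e_l^TC^\dagger S^{-1/2}T_iI_H=U_{li}\,\rho_l^{-1/2}\,u_l^TI_H .
\]
So there is a vector $w$ with $w^*Y=u_l^TI_H$ and $\|w\|^2\le2B/\beta^2$. Evaluate Lemma~\ref{lem:select}(b) at $w$, with $\eta=\beta^5$:
\[
\beta^2\le|U_{li}|^2\le4B\beta^3+2\beta^{-5}\sum_{j\in J}|U_{lj}|^2 .
\]
As $4B\beta\le1/2$, the sum is at least $\beta^7/4$. Hence some $j\in J$ has $|U_{lj}|\ge\beta^4=\beta_{p+1}$. This index stays in $\mathcal I$, which proves the claim.

\textbf{The final combination.} Since $\beta_4\ge\delta$, the claim gives $\max_j|(Ub_j)_l|\ge\delta/k$ for every $l$. Let $z_l=U^\dagger e_l$. Then $T^{(x)}z_l=(Ux)_l\,u_l$ and $\|z_l\|\le B\|u_l\|$. Taking $v=z_l$ in \eqref{eq:merge} gives
\[
|(Ua)_l|\ge\delta/k-\nu B\ge\delta/(2k).
\]
The bound on $\|a\|$ follows from Theorem~\ref{th:merge}.
\end{proof}

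\subsection{Separating the components}

Fix the output $a$ of Algorithm~\ref{alg:a}, and define
\[
M=T^{(a)},\qquad g=Ua,\qquad V=U^\dagger\diag(g),\qquad W=V^\dagger=\diag(g)^{-1}U .
\]
By Theorem~\ref{th:a}, $V$ is $\Lambda$-conditioned for a fixed power $\Lambda$ of $K$. Also $M^\dagger=U^\dagger\diag(g)^{-1}(U^T)^\dagger$ has moderate norm. In the notation of Section~\ref{sec:cut},
\begin{equation}\label{eq:algebra}
M^\dagger T^{(x)}=V\diag(Wx)W,\qquad M^\dagger M=P^{[r]},\qquad Wa=\mathbf 1 .
\end{equation}
Put $\gamma=\Lambda^{-9}$. We call the following recursive procedure on $M^\dagger M$.

\begin{algo}[Splitting of a projector $P=P^Z$]\label{alg:split}\leavevmode
\begin{enumerate}
\item Compute $J=\mathrm{SELECT}(P^*P,\Lambda^{-2})$, $X=PI_J$, and $N_j=PM^\dagger T_jI_J$ for $j\in J$. Write $N(c)=\sum_{j\in J}c_jN_j$.
\item If $|J|=m$, apply $\mathrm{MERGE}$ with $\nu=\Lambda^{-13}$ to
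\[
A(c)=N(c)\otimes X-X\otimes N(c).
\]
With the resulting $c$, run $\mathrm{CUT}(M^\dagger T^{(I_Jc)},P,\gamma)$, and recurse on its two outputs.
\item If $|J|<m$, start a list of projectors with $X^\dagger X$. While some $\Pi$ in the list has rank at least $2$, run $\mathrm{CUT}(X^\dagger N_j,\Pi,\gamma)$ for $j\in J$ until both outputs are nonzero, and replace $\Pi$ by them. Finally, output $X\Pi X^\dagger Pa$ for each $\Pi$ in the list.
\end{enumerate}
\end{algo}

The conditioning parameter is $\Lambda^2$ for $\mathrm{MERGE}$. For $\mathrm{CUT}$ it is $\Lambda$ in step 2 and $\Lambda^3$ in step 3.

\begin{theorem}\label{th:split}
On input $M^\dagger M$, Algorithm~\ref{alg:split} makes $O(1+n/m)$ calls in total and outputs the $r$ columns of $V$ in some order.
\end{theorem}

Let $F$ be the submatrix of $W$ with rows $Z$ and columns $J$. By \eqref{eq:algebra},
\begin{equation}\label{eq:F}
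X=V_ZF,\qquad N(c)=V_Z\diag(Fc)F .
\end{equation}
The matrix $V_Z$ is $\Lambda$-conditioned. We analyse steps 2 and 3 in turn.

\begin{lemma}\label{lem:big}
Step 2 splits $Z$ into two sets of size at least $m/64$.
\end{lemma}
\begin{proof}
By \eqref{eq:F},
\[
A(c)=(V_Z\otimes V_Z)\diag\big((Fc)_k-(Fc)_l\big)_{k,l\in Z}\,(F\otimes F),
\]
so Theorem~\ref{th:merge} applies. Let $c$ be its output and $h=Fc$. By \eqref{eq:algebra}, the $h_l$ are the eigenvalues of $M^\dagger T^{(I_Jc)}$ with indices in $Z$. Put $t=\lceil m/8\rceil\ge2$. We show that every square of side $\gamma$ misses $h_l$ for at least $t-1\ge m/16$ indices. The lemma then follows from Theorem~\ref{th:cut}.

Suppose instead that such a square contains $h_l$ for all $l$ outside a set $Z_0$ of size at most $t-2$. By Lemma~\ref{lem:select}(a) and \eqref{eq:F}, we have $\|Fx\|\ge\Lambda^{-3}\|x\|$ on a space of dimension $t$. So there are vectors $x,x'$ of norm at most $\Lambda^3$ such that $f=Fx$ and $f'=Fx'$ are orthonormal and vanish on $Z_0$. Put
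\[
v=x\otimes x'-x'\otimes x,\qquad \Omega=(F\otimes F)v .
\]
Then $\|v\|\le2\Lambda^6$, $\|\Omega\|=\sqrt2$, and
\[
\Omega_{kl}=f_kf'_l-f'_kf_l=(f_k-f_l)f'_l-(f'_k-f'_l)f_l .
\]
If $\Omega_{kl}\ne0$, then $k,l\notin Z_0$, and so $|h_k-h_l|\le\sqrt2\gamma$. Therefore
\[
\|A(c)v\|+\nu\|v\|\le2\Lambda^2\gamma+2\Lambda^{-7}=4\Lambda^{-7}.
\]
On the other hand, some pair has $|\Omega_{kl}|\ge1/n$. For this pair,
\[
\frac1n\le|f_k-f_l|+|f'_k-f'_l|\le2\Lambda^3\sqrt n\,\max_{j\in J}|F_{kj}-F_{lj}| .
\]
For a maximizing $j$ we obtain
\[
\|A(e_j)v\|\ge\Lambda^{-2}\,|F_{kj}-F_{lj}|\,|\Omega_{kl}|\ge\frac{\Lambda^{-5}}{2n^{5/2}}\ge\Lambda^{-6}.
\]
This contradicts \eqref{eq:merge}.
\end{proof}

\begin{lemma}\label{lem:small}
In step 3 we have $|Z|<m$ and $\|X^\dagger\|\le\Lambda^2$. The step calls $\mathrm{CUT}$ at most $m^2$ times and outputs the columns of $V_Z$.
\end{lemma}
\begin{proof}
Summing Lemma~\ref{lem:select}(b) over the columns of $P$ gives
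\[
PP^*\preceq2n\Lambda^{-2}I+2n\Lambda^2XX^* .
\]
A unit vector $w$ in the range of $P$ has $\|P^*w\|\ge|w^*Pw|=1$, and hence $\|X^*w\|\ge\Lambda^{-2}$. So $X$ has the same range as $P$. This shows that $|Z|\le|J|<m$ and $\|X^\dagger\|\le\Lambda^2$.

It follows that $F=V_Z^\dagger X$ has independent rows and singular values in $[\Lambda^{-3},\Lambda]$. Thus $X^\dagger=F^\dagger V_Z^\dagger$, and by \eqref{eq:F},
\[
X^\dagger X=F^\dagger F,\qquad X^\dagger N_j=F^\dagger\diag(Fe_j)F .
\]
Theorem~\ref{th:cut} therefore applies, with the $\Lambda^3$-conditioned matrix $F^\dagger$ in place of $V$.

Any two rows of $F$ are at distance at least $\Lambda^{-3}$. So they differ by at least $\Lambda^{-4}>\sqrt2\gamma$ in some column $j$. If both rows belong to $\Pi$, then no square of side $\gamma$ contains both of these values, and $\mathrm{CUT}$ returns two nonzero projectors for this $j$. After $|Z|-1$ replacements, the list consists of the matrices $F^\dagger e_le_l^TF$ with $l\in Z$. Since $Pa=V_Z\mathbf 1$, the corresponding output is $V_Ze_le_l^T\mathbf 1=V_Ze_l$.
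\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:split}]
The leaves of the recursion partition $[r]$. Unless the root is a leaf, each of them has at least $m/64$ elements by Lemma~\ref{lem:big}. This bounds the number of calls. Lemma~\ref{lem:small} identifies the output.
\end{proof}

\section{Tensor decomposition in finite arithmetic}\label{sec:finite}

\subsection{Error accumulated in the first two stages}

\begin{theorem}\label{th:finite}
For every constant $c$ there is a constant $c'$ with the following property. Run Algorithms~\ref{alg:a} and~\ref{alg:split} with $\uu\le K^{-c'}$, using the routines of Lemma~\ref{lem:stable}. Then all tests meet their tolerances, and the computed matrix of outputs is within $K^{-c}$ of $V$, up to the order of its columns.
\end{theorem}
\begin{proof}
Call the index sets, integer vectors, dyadic abscissae and test outcomes produced so far the \emph{transcript}. It is stored exactly. Together with the exact tensor $T$, it determines an exact value for every matrix in the algorithms. Assume by induction that all tests so far have met their tolerances. Then Sections~\ref{sec:merge}--\ref{sec:exact} apply to these exact matrices. We show that the next test, or the output, is computed within any prescribed $K^{-c}$, with a constant $c'$ that does not depend on the length of the transcript.

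All exact matrices have moderate norm. The matrices that we invert are $S\succeq I$, the matrices $I+\eta^{-2}\Gamma[J]\succeq I$, and the matrices $H+\tau G$ in $\mathrm{COUNT}$. In the last case $G=I$ or $G\succeq\nu'^2I$, and $1/\tau$ and $1/\nu'$ are moderate. The pseudoinverses $M^\dagger$ and $X^\dagger$ have moderate norm, and the signs are covered by Theorem~\ref{th:cut}. So each single operation is stable.

The matrix $S$ is a sum of $O(n)$ terms, each computed directly from $T$ and an integer vector. At every level of $\mathrm{MERGE}, we compute each Gram matrix from the original family at an exact integer point. Each step of $\mathrm{SELECT}$ starts again from $\Gamma$, and each step of Lemma~\ref{lem:free} starts again from $A$. Hence every test and every output is a composition of bounded depth of stable operations, applied to $T$, the transcript, and the current projectors $P$ and $\Pi$. It remains to bound the errors in these projectors.

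Along a branch of the recursion we have $P_0=M^\dagger M$ and $P_j=P_{j-1}R_j$ with $j\le n$, where the $R_j$ are $V$-projectors. Each $R_j$ is computed stably from $T$ and the transcript alone, without using any earlier projector. So for any constant $c_1$ we can arrange that the computed matrices satisfy
\[
\tilde P_0=P_0+\Delta_0,\qquad \tilde P_j=\tilde P_{j-1}R_j+\Delta_j,\qquad\|\Delta_j\|\le K^{-c_1},
\]
as long as $\|\tilde P_{j-1}\|\le2\Lambda^2$. Since a product of $V$-projectors has norm at most $\Lambda^2$,
\[
\|\tilde P_j-P_j\|=\Big\|\sum_{i=0}^j\Delta_iR_{i+1}\cdots R_j\Big\|\le(n+1)\Lambda^2K^{-c_1}.
\]
For large $c_1$ this maintains the bound on $\|\tilde P_j\|$ and gives the required accuracy for $P$.

In step 3 of Algorithm~\ref{alg:split}, each $\Pi$ is the product of $X^\dagger X$ with at most $n$ $F^\dagger$-projectors. Each factor is computed stably from $T$, the transcript and $P$. The same argument applies to these products.
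\end{proof}

\subsection{Refinement}

So far nothing depends on $\varepsilon$. Let $X$ be the $n\times r$ matrix computed by Algorithm~\ref{alg:split}, and number the $u_l$ so that $X$ is close to $V$.

\begin{algo}[Refinement]\label{alg:newton}\leavevmode
\begin{enumerate}
\item Compute $b=X(1,2,\ldots,r)^T$ and $M'=T^{(b)}$.
\item Repeat the following $\lceil\log_2\log_2(4/\varepsilon)\rceil$ times. Compute $G=X^TMX$, $H=X^TM'X$ and $w=X^TMa$. Define a matrix $\Delta$ by
\[
\Delta_{kl}=\frac{G_{ll}H_{kl}-H_{ll}G_{kl}}{G_{ll}H_{kk}-H_{ll}G_{kk}}\quad(k\ne l),\qquad
\Delta_{ll}=\frac{\sum_kG_{lk}-w_l}{G_{ll}}-\sum_{k\ne l}\Delta_{lk},
\]
and replace $X$ by $X(I-\Delta)$.
\item Compute $w=X^TMa$ once more, and output $u'_l=(w_l^{1/3})^{-2}MXe_l$ for $l\in[r]$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:newton}
There is a constant $c$ such that, if $\|X-V\|\le K^{-c}$ initially and $\uu\le\varepsilon K^{-c}$, then Algorithm~\ref{alg:newton} returns an $\varepsilon$-approximate decomposition of $T$.
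\end{theorem}
\begin{proof}
Regard the stored vector $b$ as exact, and put $h=Wb$. For large $c$ we have $|h_l-l|\le1/4$, and so $|h_k-h_l|\ge1/2$ for $k\ne l$. Put $\alpha_l=g_l^3$. The numbers $|\alpha_l|$ and $1/|\alpha_l|$ are moderate.

For the current stored matrix $X$, write $WX=I+E$. Then $UX=\diag(g)(I+E)$, so the exact values in step 2 are
\[
G=(I+E)^T\diag(\alpha_l)(I+E),\qquad H=(I+E)^T\diag(\alpha_lh_l)(I+E),\qquad w=(I+E)^T\alpha .
\]
Up to terms of size $K^{O(1)}\|E\|^2$, expansion gives
\[
G_{ll}H_{kl}-H_{ll}G_{kl}=\alpha_k\alpha_l(h_k-h_l)E_{kl}\quad(k\neq l),\qquad
\sum_kG_{lk}-w_l=\alpha_l\sum_kE_{lk}.
\]
Up to terms of size $K^{O(1)}\|E\|$, the two denominators are $\alpha_k\alpha_l(h_k-h_l)$ and $\alpha_l$. Hence $\|\Delta-E\|\le K^{O(1)}\|E\|^2$ once $\|E\|$ is below a fixed power of $1/K$. The exact update replaces $E$ by $E-\Delta-E\Delta$. In step 3, up to terms of size $K^{O(1)}\|E\|$, we have $MXe_l=g_l^2u_l$, and each cube root of $w_l$ equals $g_l$ times a cube root of unity.

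If $\|X\|\le2\Lambda$, all operands and the reciprocals of all denominators are moderate. Rounding, including the rounding of $T$, then changes the result of one iteration or of step 3 by at most $K^{O(1)}\uu$. So there is a moderate $\Xi\ge K$, independent of $c$, with the following properties whenever $\|X\|\le2\Lambda$ and $\|E\|,\uu\le\Xi^{-2}$. One computed iteration gives
\[
\|E_{\rm new}\|\le\Xi(\|E\|^2+\uu),\qquad\|X_{\rm new}-X\|\le\Xi(\|E\|+\uu),
\]
and step 3 gives $\|u'_l-\omega_lu_l\|\le\Xi(\|E\|+\uu)$ for some cube roots of unity $\omega_l$.

Choose $c$ so that initially $\|E\|\le\Xi^{-2}$, and so that $\uu\le\varepsilon\Xi^{-4}$. Let $\xi_j$ be the value of $2\Xi\|E\|$ after $j$ iterations. Then $\xi_{j+1}\le\max\{\xi_j^2,4\Xi^2\uu\}$, and by induction
\[
\xi_j\le\max\big\{(2/\Xi)^{2^j},\,4\varepsilon\Xi^{-2}\big\}.
\]
There are at most $2/\varepsilon$ iterations, so these bounds show that $X$ moves by at most $1$ in total. The conditions on $X$ and $E$ thus hold throughout.

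At the end, $\xi_j\le4\varepsilon\Xi^{-2}$, and therefore $\|u'_l-\omega_lu_l\|\le\varepsilon/K$. The $u'_l$ are independent because $\sqrt r/K$ is smaller than the least singular value of $U$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We run Algorithms~\ref{alg:a}, \ref{alg:split} and~\ref{alg:newton} in this order.

\textbf{Correctness and precision.} By Theorems~\ref{th:finite} and~\ref{th:newton}, the output is correct if $\uu\le\varepsilon K^{-c}$ for a large enough absolute constant $c$. This amounts to $\log_2(1/\varepsilon)+O(\log(nB))$ bits.

\textbf{Running time.} A \emph{round} is an execution of step 1(a) of Algorithm~\ref{alg:a} together with the step that follows it, or one call of Algorithm~\ref{alg:split} without its recursive calls. There are $O(\sqrt n)$ blocks in the four passes. So by Theorems~\ref{th:a} and~\ref{th:split} there are $O(n^{3/5})$ rounds. The work in one round is bounded as follows.
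\begin{itemize}
\item There is at most one combination of $m$ full slices. It costs $O(mn^2)=O(n^{12/5})$.
\item There are $O(1)$ products, inverses and pseudoinverses of size at most $n$. They cost $O(T_{MM}(n)L^2)$.
\item The matrices $S^{-1}T_jI_H$ for $j\in H$ have $|H|^2=O(n)$ columns in all, so together they cost $O(T_{MM}(n))$. The same holds for the $N_j$. Forming $\Gamma$ then costs $O(nT_{MM}(|H|))=O(n^{2.19})$.
\item $\mathrm{SELECT}$ costs $O(nm^3L)=O(n^{2.2}L)$.
\item In $\mathrm{MERGE}$, a Gram matrix at a point with $\sigma$ nonzero coordinates costs $O(\sigma nm+nm^2+m^4)$. In Algorithm~\ref{alg:split} we obtain it, with $N=N(c)$, from the identity
\[
A(c)^*A(c)=N^*N\otimes X^*X-N^*X\otimes X^*N-X^*N\otimes N^*X+X^*X\otimes N^*N .
\]
A call to $\mathrm{COUNT}$ costs $O(T_{MM}(m^2)L)$. By Theorem~\ref{th:merge}, the total is $O(n^{2.31}L)$.
\item One call to $\mathrm{CUT}$ in dimension $n$ costs $O(n^{0.001}T_{MM}(n)L^3)=O(n^{2.377}L^3)$.
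\item The rest of step 3 of Algorithm~\ref{alg:split} costs $O(n^2+nm^3+m^2n^{0.001}T_{MM}(m)L^3)=O(n^{2.2}L^3)$.
\end{itemize}
The rounds therefore cost $O(n^3+n^{2.977}L^3)$ in total. The last step of Algorithm~\ref{alg:a} uses the stored matrices $T^{(b_j)}$ and costs $O(kn^{0.001}T_{MM}(n)L)=O(n^{2.977}L)$. Computing $M$ and $M'$ costs $O(n^3)$, and $M^\dagger$ costs $O(T_{MM}(n)L^2)$. Each Newton iteration, and the final output, costs $O(T_{MM}(n))$. Adding these bounds proves the theorem. \qed

\section{Lower bounds on time and precision}\label{sec:lower}

The first bound rests on a classical identity for the Hesse pencil of plane cubics (see \cite{AD09}). If $\omega$ is a primitive cube root of unity, then
\begin{equation}\label{eq:hesse}
x^3+y^3+z^3+6xyz=\frac13\sum_{p=0}^2(x+\omega^py+\omega^{2p}z)^3 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\textbf{Number of entries.} Let $T^0=\sum_{l=1}^ne_l^{\otimes3}$, so that $\kappa(T^0)=2n$. For $i<j<k$, obtain $T^{ijk}$ from $T^0$ by setting to $1$ the six entries indexed by the permutations of $(i,j,k)$. By \eqref{eq:hesse}, this tensor is $n$-diagonalisable. Its components are the $e_l$ with $l\notin\{i,j,k\}$ and the three orthogonal vectors $3^{-1/3}(e_i+\omega^pe_j+\omega^{2p}e_k)$. Its condition number is
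\[
2(n-3)+3(3^{1/3}+3^{-1/3})<2n+1\le B .
\]
Each of the three new components is at distance more than $1/2$ from every coordinate axis. So no output is correct for both $T^0$ and $T^{ijk}$.

Run the algorithm on both tensors with the same random bits and without rounding errors. With probability at least $1/3$ both runs are correct. In that event the outputs differ, so the run on $T^0$ has read one of the six entries. Summing over all triples proves the first claim.

\textbf{Precision.} Take $u_l=e_l$ for $l\ge2$, and take either $u_1=\frac12\sqrt B\,e_1$ or $u_1=(\frac12\sqrt B+3\varepsilon)e_1$. Both tensors have condition number at most $(\frac12\sqrt B+\frac34)^2+2n\le B$. The norms of their largest components differ by $3\varepsilon$, so no output is correct for both. The tensors differ only in the entry $T_{111}$, by the factor $(1+x)^3$ with $x=6\varepsilon/\sqrt B$. If $\uu\ge3x$, then $\uu\ge1-(1+x)^{-3}$, and the adversary can store the second tensor as the first. The algorithm then cannot succeed with probability $2/3$ on both.
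\end{proof}

\appendix
\section{Appendix: proof of Lemma~\ref{lem:stable}}\label{app}

\textbf{Inverse.} A small perturbation $E$ of $X$ changes $X^{-1}$ by at most $2\|X^{-1}\|^2\|E\|$. We may therefore take $X$ to be the stored matrix. Let $\beta\ge2$ be a moderate bound on $\|X\|$ and $\|X^{-1}\|$. Use the Newton--Schulz iteration
\[
Y_0=X^*/\beta^2,\qquad Y_{j+1}=Y_j(2I-XY_j),
\]
which squares $I-XY_j$ in exact arithmetic. Let $\xi_j=\|I-XY_j\|$ for the computed iterates. Then $\xi_0\le1-\beta^{-4}/2$. While $\xi_j<1$ we have $\|Y_j\|\le2\beta$, and so $\xi_{j+1}\le\xi_j^2+K^{O(1)}\uu$. For small enough $\uu$, the quantity $1-\xi_j$ grows by a factor of at least $5/4$ per step until $\xi_j\le1/2$. From then on $\xi_{j+1}\le\xi_j/2+K^{O(1)}\uu$. Hence $O(L)$ steps give any prescribed accuracy $K^{-c}$.

\medskip\noindent
\textbf{Sign.} We adapt the argument of \cite[Section~3]{Col26a} to a hypothesis on the resolvent, since our matrices need not be diagonalisable. Let $f(z)=(z+z^{-1})/2$, write $f^j$ for its $j$-th iterate, and put
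\[
\beta=\beta(X)=\max\Big\{2,\ \|X\|,\ \sup_{t\in\R}\|(X-\iota tI)^{-1}\|\Big\}.
\]
Let $\Omega=\{z:|z|<2\beta,\ |\re z|>1/(2\beta)\}$. If $\|E\|\le1/(4\beta)$, a Neumann series bounds the resolvent of $X+E$ by $4\beta$ everywhere outside $\Omega$.

On the closure of the right half of $\Omega$, the number $w=(z-1)/(z+1)$ satisfies $|w|^2\le1-2/(9\beta^3)$, and $f^j(z)=(1+w^{2^j})/(1-w^{2^j})$. The left half is symmetric because $f$ is odd. Cauchy's formula on $\partial\Omega$ and the resolvent identity now give, for all $j\ge0$,
\begin{equation}\label{eq:contour}
\|f^j(X)-\sgn X\|\le\beta^{O(1)}e^{-2^j/(9\beta^3)},\qquad
\|f^j(X+E)-f^j(X)\|\le\beta^{O(1)}\|E\| .
\end{equation}
Next, for real $t$ and $\tau=\sqrt{1+t^2}$, partial fractions give
\[
\frac1{f(z)-\iota t}=\frac{1+t/\tau}{z-\iota(t+\tau)}+\frac{1-t/\tau}{z-\iota(t-\tau)} .
\]
The two numerators are positive and sum to $2$. Also $\|f(X)\|\le\beta(X)$. Hence $\beta(f(X))\le2\beta(X)$.

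By \eqref{eq:contour}, we can fix $N=O(L)$ such that $f^N(X)$ is within $K^{-c}/2$ of $\sgn X$. Write the computed iterates as $X_0=X+E_0$ and $X_j=f(X_{j-1})+E_j$. If the $\|E_j\|$ are below a suitable fixed power of $1/K$, induction gives $\beta(X_j)\le3^{j+1}\beta$, which is moderate for $j\le N$. By part 1, the next step can then be carried out with such an error. Finally,
\[
X_N-f^N(X)=\big[f^N(X_0)-f^N(X)\big]+\sum_{j=1}^N\big[f^{N-j}(X_j)-f^{N-j}(f(X_{j-1}))\big].
\]
Apply the second bound in \eqref{eq:contour} at $X$ and at each $f(X_{j-1})$. The right side then has norm at most $K^{O(1)}\max_j\|E_j\|$, which we can make smaller than $K^{-c}/2$. The cost is that of $N$ inversions.

\medskip\noindent
\textbf{Pseudoinverse.} Let $\beta\ge1$ be a moderate bound on $\|X^\dagger\|$. The Hermitian matrix $X^*X-\frac12\beta^{-2}I$ has no eigenvalue of modulus below $\frac12\beta^{-2}$. So part 2 computes
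\[
Q=\tfrac12\big(I-\sgn(X^*X-\tfrac12\beta^{-2}I)\big),
\]
which is the orthogonal projector onto $\ker X$. We have $X^*X+Q\succeq\beta^{-2}I$ and $X^\dagger=(X^*X+Q)^{-1}X^*$. This is a composition of stable computations of bounded depth. \qed

\end{document}
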